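\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cond}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bpi}{\bm{\pi}}
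\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bTheta}{\bm{\Theta}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bGam}{\bm{\Gamma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\toD}{\overset{\mathcal D}{\longrightarrow}}

\begin{document}

\title{SIMPLE Made Simple: An Elementary Proof of Chi-Square Limits for Membership Tests in Large Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network data are often used to decide whether two given nodes belong to the same communities in the same proportions. The SIMPLE tests of Fan, Fan, Han and Lv attach a $p$-value to this decision, in mixed membership models with and without degree correction. Their chi-square limits and their power were derived from delicate entrywise expansions of the sample eigenvectors. In this paper we give a short and self-contained proof of these results, under conditions slightly weaker than the original ones. We expand the contrast between the two nodes and tolerate an error that is small relative to the mean of that contrast. Consistency of the sample eigenpairs, with no rate, then suffices, and the only random matrix estimate needed is a one-paragraph count of pairs of walks. The outside tools are Weyl's inequality and the Lindeberg central limit theorem. The argument also shows that the plug-in covariance estimators are consistent, with or without a bias correction of the eigenvalues.
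\end{abstract}

\section{Introduction}\label{sec:intro}

Networks of people, documents or assets commonly show community structure. The stochastic block model \citep{HLL83} describes this structure by giving each node one label. Later models let a node divide itself among several communities \citep{ABFX08}, have its own degree parameter \citep{KN11}, or both \citep{JKL17}. A basic inferential question in these models is whether two given nodes $i$ and $j$ have the same membership profile.

\citet{SIMPLE} answered this question with two Hotelling-type tests, called SIMPLE. The first compares rows $i$ and $j$ of the matrix of the $K$ leading sample eigenvectors. The second removes degree heterogeneity by comparing the eigenvector ratios of \citet{Jin15}. Their main results, Theorems 1 and 3 of that paper, give the null limits $\chi^2_K$ and $\chi^2_{K-1}$ and the behavior under alternatives. The spiked eigenvalues may have different orders, and the smallest needs to exceed the noise level only by an arbitrarily small power of $n$.

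The original proof expands each eigenvector entry up to an error below its standard deviation. This is demanding, because the sample eigenvectors are slightly shrunk and rotated, and these biases must be shown to be smaller than the noise in a single entry. The expansion is obtained by adapting the resolvent analysis of a companion paper \citep{ATE}, with the help of a high-moment bound whose proof takes several pages.

We show that none of this precision is needed. Write the adjacency matrix as $\bX=\bH+\bW$, where the mean matrix $\bH=\bV\bD\bV^T$ has entries at most $\theta$, and let $\widehat\bV$ hold the leading eigenvectors of $\bX$. For every deterministic vector $\bu$ supported on $\{i,j\}$ we prove that
\begin{equation}\label{eq:key}
\bD\widehat\bV^T\bu=\bV^T\bH\bu+\bV^T\bW\bu+o_p\big(\|\bH\bu\|+\sqrt\theta\,\|\bu\|\big).
\end{equation}
The term $o_p(\|\bH\bu\|)$ absorbs the biases, so we never estimate them. It makes \eqref{eq:key} too crude to give the limit law of a single row. For a contrast between the two nodes, however, it costs nothing: it vanishes under the null hypothesis, it is negligible next to the noise under local alternatives, and it is negligible next to the signal under distant ones. An exact identity reduces the ratio statistic to a contrast as well. Thus one expansion yields all the size and power statements for both tests.

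Our work is related to the literature on entrywise eigenvector analysis, from which we borrow three ideas. Iterating the eigenvector equation is the ``Neumann trick'' of \citet{EKYY13} and \citet{EBW18}. Approximating $\bD\widehat\bV^T$ by $\bV^T\bX$ is the theme of \citet{AFWZ20} and \citet{CTP19}. Counting walks with repeated edges goes back to \citet{Wigner55}, and our count is an easy, fixed-length case of the one behind Lemma 7.10 of \citet{EKYY13}. Our contribution is the reduction of both tests to the weak statement \eqref{eq:key}, for which the simplest forms of these ideas are enough.

The closest earlier argument, and the shortest we know, is the row-wise central limit theorem of \citet{CTP19}. It takes two concentration bounds as inputs, one for $\|\bW\|$ and one for the entries of $\bW^m\bV$. It then controls five remainder terms using Procrustes alignment and approximate commutation. It also requires all spiked eigenvalues to be of order $n\theta$, as do the tests of \citet{DT21}, so it does not cover the conditions of SIMPLE. \citet{Xie21} and \citet{TC25} study related tests by leave-one-out analysis; the row-wise limit theorem in the latter paper requires the smallest spike to be much larger than $(n\theta)^{3/4}$. \citet{SIMPLERC} extend SIMPLE to weaker signals through an anisotropic local law. Our proof uses no resolvent, exponential concentration inequality or leave-one-out construction, and the condition number of $\bH$ never enters it.

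Section \ref{sec:model} sets up the model, Section \ref{sec:theory} states the theorems, and Section \ref{sec:disc} discusses the scope of the method. Complete proofs follow the references as Supplementary Material.

\section{Statistical inference in large networks}\label{sec:model}

\subsection{Model setting}

Each node $a\in[n]=\{1,\dots,n\}$ has a degree parameter $\theta_a>0$ and a probability vector $\bpi_a\in\mathbb R^K$, its membership profile. The node is pure if some entry of $\bpi_a$ equals one. The number of communities $K$ is fixed. Put $\bTheta=\diag(\theta_1,\dots,\theta_n)$ and $\bPi=(\bpi_1,\dots,\bpi_n)^T$, and let $\bP\in[0,1]^{K\times K}$ be symmetric. In the degree-corrected mixed membership model, the matrix of link probabilities is
\begin{equation}\label{eq:dcmm}
\bH=(h_{ab})=\bTheta\bPi\bP\bPi^T\bTheta .
\end{equation}
We write $\theta_{\min}$ and $\theta_{\max}$ for the extreme degree parameters, and $\theta=\theta_{\max}^2$. The mixed membership model is the case $\bTheta=\sqrt\theta\,\bI_n$.

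The adjacency matrix $\bX=(x_{ab})$ is symmetric, and its entries $x_{ab}$, $a\le b$, are independent Bernoulli$(h_{ab})$ variables. If self loops are excluded, its diagonal is set to zero. In both cases $\bW=(w_{ab})=\bX-\bH$ has independent entries up to symmetry, and
\begin{equation}\label{eq:noise}
|w_{ab}|\le1,\qquad \var(w_{ab})\le h_{ab}\le\theta,\qquad \E w_{ab}=0\ \text{ if } a\ne b .
\end{equation}
For given nodes $i\ne j$, the problem is to test $H_0:\bpi_i=\bpi_j$ against $H_a:\bpi_i\neq\bpi_j$.

\subsection{Technical preparation}

We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the largest absolute entry, and $\lambda_k(\cdot)$ for the $k$th largest eigenvalue. Entry $a$ of a vector $\bv$ is $\bv(a)$, row $a$ of a matrix $\bV$ is the column vector $\bV(a)$, and $\be_a$ is the $a$th coordinate vector. The relations $x\lesssim y$ and $x\ll y$ mean $x=O(y)$ and $x=o(y)$, and $x\asymp y$ means $x\lesssim y\lesssim x$.

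The conditions below make $\bP$ positive definite and $\bPi$ of rank $K$. Hence $\bH=\bV\bD\bV^T$, where $\bD=\diag(d_1,\dots,d_K)$ with $d_1\ge\dots\ge d_K>0$, and $\bV=(\bv_1,\dots,\bv_K)$ has orthonormal columns. Deleting row and column $k$ from $\bD$ gives $\bD_{-k}$. Let $\widehat d_1,\dots,\widehat d_n$ be the eigenvalues of $\bX$ in order of decreasing modulus. The matrix $\widehat\bV=(\widehat\bv_1,\dots,\widehat\bv_K)$ holds the first $K$ unit eigenvectors, with signs chosen so that $\widehat\bv_k^T\bv_k\ge0$.

The second test involves deterministic numbers $t_1,\dots,t_K$, which \citet{SIMPLE} define as roots of certain equations. We allow any deterministic choice with
\begin{equation}\label{eq:tk}
t_k/d_k\to1,\qquad k\in[K],
\end{equation}
such as $t_k=d_k$. Lemma \ref{lem:tk} checks that the original choice satisfies \eqref{eq:tk}. Whenever a statistic involves the inverse of a covariance matrix or of its estimate, that matrix is understood to be positive definite.

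\section{SIMPLE and its asymptotic theory}\label{sec:theory}

Each condition in this section is implied by the condition with the same number in \citet{SIMPLE}.

\subsection{SIMPLE for mixed membership models}

Let $\bTheta=\sqrt\theta\,\bI_n$. The first statistic is
\[
T_{ij}=[\widehat\bV(i)-\widehat\bV(j)]^T\bSig_1^{-1}[\widehat\bV(i)-\widehat\bV(j)],
\qquad \bSig_1=\cov\big[\bD^{-1}\bV^T\bW(\be_i-\be_j)\big].
\]

\begin{cond}\label{c1}
For some constant $c_0>0$, we have $d_k\ge(1+c_0)d_{k+1}$ for $1\le k<K$.
\end{cond}

\begin{cond}\label{c2}
For some constants $c_2\in[0,1/2)$ and $c_1\in(0,1-2c_2)$, we have $\lambda_K(\bP)\ge n^{-c_2}$ and $\theta\ge n^{-c_1}$. Also, $\lambda_K(\bPi^T\bPi)\gtrsim n$.
\end{cond}

\begin{cond}\label{c3}
Every eigenvalue of $\bD\bSig_1\bD$ is of exact order $\theta$.
\end{cond}

\begin{thm}\label{thm:mm}
Consider the mixed membership model under Conditions \ref{c1} and \ref{c2}.
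\begin{enumerate}
\item[i)] If $H_0$ and Condition \ref{c3} hold, then $T_{ij}\toD\chi^2_K$.
\item[ii)] If $n^{1/2-c_2}\sqrt\theta\,\|\bpi_i-\bpi_j\|\to\infty$, then $\Prob(T_{ij}>C)\to1$ for every constant $C$.
\item[iii)] If Condition \ref{c3} holds and $[\bV(i)-\bV(j)]^T\bSig_1^{-1}[\bV(i)-\bV(j)]\to\mu<\infty$, then $T_{ij}\toD\chi^2_K(\mu)$, the chi-square law with noncentrality parameter $\mu$.
\end{enumerate}
\end{thm}

\begin{remark}
This contains Theorem 1 of \citet{SIMPLE}. That theorem also assumes $\max_b\sum_a\var(w_{ab})\to\infty$ and, for the noncentral limit, $c_2=0$ and $\|\bpi_i-\bpi_j\|\asymp(n\theta)^{-1/2}$.
\end{remark}

\subsection{SIMPLE for degree-corrected mixed membership models}

Now let $\bTheta$ be general and $K\ge2$. Put $\bY_s=(\widehat\bv_k(s)/\widehat\bv_1(s))_{k=2}^K$ for $s=i,j$. The second statistic is
\[
G_{ij}=(\bY_i-\bY_j)^T\bSig_2^{-1}(\bY_i-\bY_j),\qquad \bSig_2=\cov(\bff),
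\]
where $\bff=(f_2,\dots,f_K)^T$ and
\begin{equation}\label{eq:f}
f_k=\frac{\be_i^T\bW\bv_k}{t_k\bv_1(i)}-\frac{\be_j^T\bW\bv_k}{t_k\bv_1(j)}
-\frac{\bv_k(i)\,\be_i^T\bW\bv_1}{t_1\bv_1(i)^2}+\frac{\bv_k(j)\,\be_j^T\bW\bv_1}{t_1\bv_1(j)^2}.
\end{equation}

\begin{cond}\label{c4}
For some constants $c_2\in[0,1/2)$ and $c_3\in(0,1-2c_2)$, we have $\lambda_K(\bP)\ge n^{-c_2}$ and $\theta_{\min}^2\ge n^{-c_3}$. Also, $\theta_{\max}\lesssim\theta_{\min}$, and the number of pure nodes in each community is of order $n$.
\end{cond}

\begin{cond}\label{c5}
For $s=i,j$, we have $\var(\be_s^T\bW\bv_1)\gtrsim\theta$.
\end{cond}

\begin{cond}\label{c6}
Every eigenvalue of $\bD_{-1}\bSig_2\bD_{-1}$ is of exact order $n\theta$.
\end{cond}

\begin{thm}\label{thm:dc}
Consider model \eqref{eq:dcmm} under Conditions \ref{c1} and \ref{c4}--\ref{c6}.
\begin{enumerate}
\item[i)] If $H_0$ holds, then $G_{ij}\toD\chi^2_{K-1}$.
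\item[ii)] If $n^{1-2c_2}\theta_{\min}^2\,\lambda_2(\bpi_i\bpi_i^T+\bpi_j\bpi_j^T)\to\infty$, then $\Prob(G_{ij}>C)\to1$ for every constant $C$.
\end{enumerate}
\end{thm}

\begin{remark}
This contains Theorem 3 of \citet{SIMPLE}. We do not need $\bP$ to be irreducible or to have unit diagonal, and we drop their Condition 7 on the leading singular vector of $\bP\bPi^T\bTheta^2\bPi$. Their Condition 6 is printed with $\bD$; the dimensions and their proof show that $\bD_{-1}$ is meant.
\end{remark}

\subsection{Estimation of unknown parameters}

Let $\mathcal E$ be the set of the $2n-1$ unordered pairs $\{s,l\}$ with $s\in\{i,j\}$ and $l\in[n]$, loops included. Both $\bD^{-1}\bV^T\bW(\be_i-\be_j)$ and $\bff$ have the form $\sum_{e\in\mathcal E}w_e\bg_e$ with deterministic coefficients $\bg_e$. So each of $\bSig_1$ and $\bSig_2$ can be written, and estimated, as
\[
\bSig=\sum_{e\in\mathcal E}\var(w_e)\,\bg_e\bg_e^T,\qquad
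\widehat\bS=\sum_{e\in\mathcal E}\widehat w_e^{\,2}\,\widehat\bg_e\widehat\bg_e^T,\qquad
(\widehat w_{ab})=\bX-\sum_{k\le\widehat K}\widetilde d_k\widehat\bv_k\widehat\bv_k^T .
\]
Here $\widehat K$ estimates $K$, and $\widehat\bg_e$ is $\bg_e$ with $\widehat K$, $\widehat\bv_k$ in place of $K$, $\bv_k$ and with $\widehat d_k$ in place of $d_k$ and $t_k$. One may take $\widetilde d_k=\widehat d_k$; call the resulting residual matrix $\widehat\bW_0$. \citet{SIMPLE} use instead the corrected value
$\widetilde d_k=[\widehat d_k^{-1}+\widehat d_k^{-3}\,\widehat\bv_k^T\diag(\widehat\bW_0^2)\widehat\bv_k]^{-1}$.
To treat both tests at once, let $(\bSig,\bN)=(\bSig_1,\bD)$ for the first and $(\bSig,\bN)=(\bSig_2,n^{-1/2}\bD_{-1})$ for the second.

\begin{thm}\label{thm:est}
In the setting of Theorem \ref{thm:mm} or \ref{thm:dc}, suppose that $\Prob(\widehat K=K)\to1$. For either choice of $\widetilde d_k$,
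\begin{equation}\label{eq:cons}
\|\bN(\widehat\bS-\bSig)\bN\|=o_p(\theta).
\end{equation}
Moreover, Theorems \ref{thm:mm} and \ref{thm:dc} remain true when the statistic is computed from $\widehat K$ and any estimator satisfying \eqref{eq:cons}.
\end{thm}

Given a consistent $\widehat K$, this covers Theorems 2, 4 and 5 of \citet{SIMPLE}. We do not revisit the estimation of $K$.

\section{Discussions}\label{sec:disc}

A test that compares two nodes needs much less than a limit theorem for each of them. The biases that make entrywise analysis hard are proportional to the signal $\bH\bu$, and the null hypothesis says that this signal is zero. Once the error is measured accordingly, second moments are enough for the limit theory of SIMPLE.

The method has two limitations. It gives no confidence region for a single row of $\bV$. It also uses the polynomial margin between $d_K$ and $\sqrt{n\theta}$ in the original conditions, which lets us iterate the eigenvector equation a bounded number of times. As written, it therefore does not reach the polylogarithmic degrees treated by \citet{DT21}, \citet{Xie21} and \citet{SIMPLERC}.

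\newpage
\appendix
\numberwithin{equation}{section}

\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs of main results}\label{sec:A}

Throughout, $\bu$ is a nonzero deterministic vector supported on $\{i,j\}$. Note that $\bV^T\bH\bu=\bD\bV^T\bu$ has norm $\|\bH\bu\|$. We use the four lemmas of Section \ref{sec:B}, whose proofs do not depend on this section. Lemma \ref{lem:pop} collects deterministic bounds, Lemma \ref{lem:exp} is the expansion \eqref{eq:key}, and Lemma \ref{lem:clt} is the central limit theorem for its linear term. Lemma \ref{lem:walk} is the count of walks, whose case $m=1$ gives
\begin{equation}\label{eq:lin}
\E\|\bV^T\bW\bu\|^2\lesssim\theta\|\bu\|^2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:mm}}

Let $\bu=\be_i-\be_j$ and $\bGam=\cov(\bV^T\bW\bu)=\bD\bSig_1\bD$, so that $T_{ij}=\|\bGam^{-1/2}\bD\widehat\bV^T\bu\|^2$.

We begin with iii). Its hypothesis says that $\bb=\bGam^{-1/2}\bV^T\bH\bu$ satisfies $\|\bb\|^2\to\mu$. Condition \ref{c3} then gives $\|\bH\bu\|\lesssim\sqrt\theta$, and \eqref{eq:key} becomes
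\[
\bGam^{-1/2}\bD\widehat\bV^T\bu=\bb+\bGam^{-1/2}\bV^T\bW\bu+o_p(1).
\]
The middle term tends in law to $N(\mathbf 0,\bI_K)$ by Lemma \ref{lem:clt}. Hence $T_{ij}\toD\chi^2_K(\mu)$ along every subsequence on which $\bb$ converges. As $\bb$ is bounded, this proves iii). Under $H_0$ we have $\bH\bu=\mathbf 0$, so i) is the case $\mu=0$.

Under the hypothesis of ii), Lemma \ref{lem:pop} gives $\|\bH\bu\|\gtrsim n^{1/2-c_2}\theta\|\bpi_i-\bpi_j\|\gg\sqrt\theta$. So \eqref{eq:key} and \eqref{eq:lin} yield $\|\bD\widehat\bV^T\bu\|=(1+o_p(1))\|\bH\bu\|$. Since $\|\bGam\|\lesssim\theta$ by \eqref{eq:lin}, we obtain $T_{ij}\gtrsim\|\bD\widehat\bV^T\bu\|^2/\theta\to\infty$ in probability. \qed

\subsection{Proof of Theorem \ref{thm:dc}}

\emph{The denominators.} The matrix $\bH$ has nonnegative entries and $d_1$ is simple, so the entries of $\bv_1$ have a common sign. Reversing $\bv_1$ and $\widehat\bv_1$ leaves $G_{ij}$ unchanged, and we take $\bv_1\ge0$. Let $s\in\{i,j\}$. By Condition \ref{c5} and \eqref{eq:noise},
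\[
\theta\lesssim\var(\be_s^T\bW\bv_1)\le\sum_l h_{sl}\bv_1(l)^2\le\|\bV\|_\infty\, d_1\bv_1(s).
\]
Since $\|\bV\|_\infty\lesssim n^{-1/2}$ by Lemma \ref{lem:pop}, and $d_1\le n\theta$, it follows that
\begin{equation}\label{eq:den}
d_1\bv_1(s)\gtrsim\sqrt n\,\theta,\qquad \bv_1(s)\asymp n^{-1/2}.
\end{equation}
Also $\|\bD\bV(s)\|=\|\bH\be_s\|\le\sqrt n\,\theta$, and $\sqrt\theta\ll\sqrt n\,\theta$. Thus \eqref{eq:key} and \eqref{eq:lin}, applied to $\be_s$, give $\bD\widehat\bV(s)=\bD\bV(s)+o_p(\sqrt n\,\theta)$. Define
\[
\rho=\frac{\widehat\bv_1(i)}{\bv_1(i)},\qquad
\br=\Big(\frac{d_k\bv_k(j)}{d_1\bv_1(j)}\Big)_{k=2}^K,\qquad
\widehat\br=\Big(\frac{d_k\widehat\bv_k(j)}{d_1\widehat\bv_1(j)}\Big)_{k=2}^K .
\]
By \eqref{eq:den}, we have $\rho=1+o_p(1)$, $\br=O(1)$ and $\widehat\br=\br+o_p(1)$.

\emph{Reduction to a contrast.} Let $\bu=\be_i/\bv_1(i)-\be_j/\bv_1(j)$, so that $\bv_1^T\bu=0$ and $\|\bu\|\asymp\sqrt n$. Direct substitution verifies the identity
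\[
\rho\,\Big[\frac{\widehat\bv_k(i)}{\widehat\bv_1(i)}-\frac{\widehat\bv_k(j)}{\widehat\bv_1(j)}\Big]
=\widehat\bv_k^T\bu-\frac{\widehat\bv_k(j)}{\widehat\bv_1(j)}\,\widehat\bv_1^T\bu .
\]
After multiplication by $d_k$, it reads $\rho\,\bD_{-1}(\bY_i-\bY_j)=(-\widehat\br,\bI_{K-1})\bD\widehat\bV^T\bu$. Therefore \eqref{eq:key} and \eqref{eq:lin} give
\begin{equation}\label{eq:ratio}
\bD_{-1}(\bY_i-\bY_j)=(-\br,\bI_{K-1})\big(\bV^T\bH\bu+\bV^T\bW\bu\big)+o_p\big(\|\bH\bu\|+\sqrt{n\theta}\big).
\end{equation}

\emph{Part i).} Under $H_0$ we have $\bH\be_i/\theta_i=\bH\be_j/\theta_j$, and hence $\bV(i)/\theta_i=\bV(j)/\theta_j$. Consequently $\bH\bu=\mathbf 0$ and $\bv_k(i)/\bv_1(i)=\bv_k(j)/\bv_1(j)$. Definition \eqref{eq:f} now becomes
\[
\bD_{-1}\bff=(-\br,\bI_{K-1})\,\diag(d_1/t_1,\dots,d_K/t_K)\,\bV^T\bW\bu .
\]
Comparing with \eqref{eq:ratio}, and using \eqref{eq:tk} and \eqref{eq:lin}, we find that $\bD_{-1}(\bY_i-\bY_j)=\bD_{-1}\bff+o_p(\sqrt{n\theta})$. Put $\bGam=\bD_{-1}\bSig_2\bD_{-1}$. By Condition \ref{c6} and Lemma \ref{lem:clt}, the vector $\bGam^{-1/2}\bD_{-1}(\bY_i-\bY_j)$ tends in law to $N(\mathbf 0,\bI_{K-1})$. Its squared norm is $G_{ij}$.

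\emph{Part ii).} We have $\bPi^T\bTheta\bu=\theta_i\bu(i)\bpi_i+\theta_j\bu(j)\bpi_j$, so Lemma \ref{lem:pop} gives
\[
\|\bH\bu\|^2\gtrsim n^{1-2c_2}\theta\cdot\theta_{\min}^2\,\lambda_2(\bpi_i\bpi_i^T+\bpi_j\bpi_j^T)\,\|\bu\|^2\gg n\theta .
\]
The first entry of $\bV^T\bH\bu$ is $d_1\bv_1^T\bu=0$, so $(-\br,\bI_{K-1})\bV^T\bH\bu$ has norm $\|\bH\bu\|$. By \eqref{eq:ratio} and \eqref{eq:lin}, $\|\bD_{-1}(\bY_i-\bY_j)\|=(1+o_p(1))\|\bH\bu\|$. Condition \ref{c6} then yields $G_{ij}\gtrsim\|\bD_{-1}(\bY_i-\bY_j)\|^2/(n\theta)\to\infty$ in probability. \qed

\subsection{Proof of Theorem \ref{thm:est}}

We may replace $\widehat K$ by $K$. We use the notation $\sigma$, $\epsilon$, $L$ of Section \ref{sec:B}. Repeat the count in Lemma \ref{lem:walk} with $2L$ walks from $s$ instead of two. Now $q\le mL$, and there are at most $n^q(q+1)^{2mL}$ families of walks for each $q$. Hence $\E(\bv_k^T\bW^m\be_s)^{2L}\lesssim(\sigma^m/\sqrt n)^{2L}$, and summing over $s$ and $k$ gives $\|\bW^m\bV\|_\infty=O_p(n^{1/(2L)}\sigma^m/\sqrt n)$. From \eqref{eq:y} and \eqref{eq:iter} we obtain
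\begin{equation}\label{eq:sup}
\sqrt n\,\|\widehat\bV-\bV\|_\infty=o_p(1)+O_p(n^{1/(2L)}\epsilon)+O_p(n\epsilon^{L+1})=o_p(1).
\end{equation}

We have $\widehat d_k/d_k\to1$ in probability by Lemma \ref{lem:exp}. The same holds for the corrected eigenvalue, because $\|\widehat\bW_0\|=|\widehat d_{K+1}|\le\|\bW\|=o_p(d_K)$. Since $d_1\le n\min(\theta,1)\le n\sqrt\theta$, \eqref{eq:sup} gives
\[
\max_e|\widehat w_e-w_e|\le\Big\|\sum_k\big(d_k\bv_k\bv_k^T-\widetilde d_k\widehat\bv_k\widehat\bv_k^T\big)\Big\|_\infty=o_p(d_1/n)=o_p(\sqrt\theta).
\]
Put $\bb_e=\bN\bg_e$ and $\widehat\bb_e=\bN\widehat\bg_e$. Each entry of $\bb_e$ is a signed sum of at most two terms, of the form
\[
\bv_k(l)\qquad\text{or}\qquad
\frac1{\sqrt n}\Big[\frac{d_k}{t_k}\frac{\bv_k(l)}{\bv_1(s)}-\frac{d_k}{t_1}\frac{\bv_k(s)\bv_1(l)}{\bv_1(s)^2}\Big],\quad s\in\{i,j\},
\]
for the first and second test respectively. By \eqref{eq:sup}, and \eqref{eq:den} for the second test, $\max_e\|\bb_e\|\lesssim n^{-1/2}$ and $\max_e\|\widehat\bb_e-\bb_e\|=o_p(n^{-1/2})$. As $\sum_{e\in\mathcal E}w_e^2=O_p(n\theta)$, it follows that
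\[
\sum_{e\in\mathcal E}\|w_e\bb_e\|^2=O_p(\theta),\qquad
\sum_{e\in\mathcal E}\|\widehat w_e\widehat\bb_e-w_e\bb_e\|^2=o_p(\theta).
\]
By the Cauchy--Schwarz inequality, $\bN\widehat\bS\bN=\sum_e w_e^2\bb_e\bb_e^T+o_p(\theta)$. The last sum has mean $\bN\bSig\bN+O(1/n)$, where the error comes from the two loops, and its entries have variance $O(\theta/n)$. Since $n\theta\to\infty$, Chebyshev's inequality proves \eqref{eq:cons}.

Under Condition \ref{c3} or \ref{c6}, every eigenvalue of $\bN\bSig\bN$ is of order $\theta$. An estimator satisfying \eqref{eq:cons} therefore changes the statistic only by a factor $1+o_p(1)$. The proof of Theorem \ref{thm:mm}\,ii) needs only $\|\bD\widehat\bS\bD\|=O_p(\theta)$, which follows from \eqref{eq:cons} and \eqref{eq:lin}. \qed

\section{Some key lemmas and their proofs}\label{sec:B}

In this section and the next we assume Condition \ref{c1}, together with either Condition \ref{c2} in the mixed membership model or Condition \ref{c4}. Put
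\[
\sigma=\sqrt{n\theta},\qquad \epsilon=\sigma/d_K ,
\]
and note that $\sigma\to\infty$.

\subsection{Lemma \ref{lem:pop} and its proof}

\begin{lem}\label{lem:pop}
We have $\|\bV\|_\infty\lesssim n^{-1/2}$ and $\|\bH\bu\|\gtrsim n^{1/2-c_2}\sqrt\theta\,\|\bPi^T\bTheta\bu\|$. Moreover, there is a fixed positive integer $L$ such that $n\epsilon^L\to0$.
\end{lem}

\begin{proof}
Under either condition, $\lambda_K(\bPi^T\bPi)\gtrsim n$ and $\theta_{\min}^2\asymp\theta$. So $\bZ=\bTheta\bPi$ has smallest singular value $\gtrsim\sigma$, while its rows have norm at most $\sqrt\theta$. The projection $\bV\bV^T=\bZ(\bZ^T\bZ)^{-1}\bZ^T$ thus has diagonal entries $O(1/n)$, which is the first claim. From $\bH=\bZ\bP\bZ^T$ we get the second claim, and also $d_K\gtrsim n^{-c_2}\sigma^2$. Hence $\epsilon^2\lesssim n^{2c_2-1}/\theta\le n^{-c}$, where $c$ is $1-2c_2-c_1$ or $1-2c_2-c_3$ and is positive. Take $L>2/c$.
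\end{proof}

\subsection{Lemma \ref{lem:walk} and its proof}

\begin{lem}\label{lem:walk}
For each fixed integer $m\ge1$, uniformly in $s\in[n]$,
\[
\E\|\bV^T\bW^m\be_s\|^2\lesssim\sigma^{2m}/n,\qquad \E\|\bW\|^{2m}\lesssim n\sigma^{2m}.
\]
\end{lem}

\begin{proof}
Consider two walks of $m$ steps in $[n]$, both starting at $s$, with loops allowed. Their weight is the product of the entries of $\bW$ along the $2m$ steps. Suppose they visit $q$ nodes other than $s$. Their edges form a connected graph, so they contain a spanning tree with $q$ edges. If some tree edge is used only once, the expected weight is zero by independence. Otherwise $q\le m$, and by \eqref{eq:noise} the expected weight is at most $\theta^q$ in modulus. There are at most $n^q(q+1)^{2m}$ such pairs of walks: choose the $q$ nodes, and then the endpoint of each step. Therefore
\[
\sum_{a,b}\big|\E[(\bW^m)_{sa}(\bW^m)_{sb}]\big|\le\sum_{q=0}^m(q+1)^{2m}(n\theta)^q\lesssim\sigma^{2m}.
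\]
Since $\|\bV\|_\infty^2\lesssim1/n$, this gives the first bound. Keeping the terms $a=b$ and summing over $s$ gives the second, because $\|\bW\|^{2m}=\|\bW^m\|^2\le\sum_{s,a}(\bW^m)_{sa}^2$.
\end{proof}

\subsection{Lemma \ref{lem:exp} and its proof}

\begin{lem}\label{lem:exp}
We have $\|\bW\|=o_p(d_K)$ and $\widehat d_k/d_k=1+o_p(1)$ for $k\in[K]$, and \eqref{eq:key} holds.
\end{lem}

\begin{proof}
By Lemma \ref{lem:walk}, $\E(\|\bW\|/d_K)^{2L}\lesssim n\epsilon^{2L}\to0$, which is the first claim. We may thus work on the event $\|\bW\|<d_K/2$. Weyl's inequality says that corresponding ordered eigenvalues of $\bX$ and $\bH$ differ by at most $\|\bW\|$. On this event, then, the $K$ eigenvalues of $\bX$ of largest modulus are positive, and $|\widehat d_k-d_k|\le\|\bW\|$. This gives the second claim.

Fix $k$, and write $\lambda=\widehat d_k$ and $\by=\bH\widehat\bv_k/\lambda$. The eigenvector equation reads
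\begin{equation}\label{eq:fix}
\widehat\bv_k=\by+\lambda^{-1}\bW\widehat\bv_k .
\end{equation}
It implies $\|(\bH-d_k\bI)\widehat\bv_k\|\le2\|\bW\|=o_p(d_k)$. By Condition \ref{c1}, every other eigenvalue of $\bH$, zero included, is at distance $\gtrsim d_k$ from $d_k$. So the component of $\widehat\bv_k$ orthogonal to $\bv_k$ has norm $o_p(1)$, and $\|\widehat\bv_k-\bv_k\|=o_p(1)$. By \eqref{eq:fix}, also $\|\by-\bv_k\|=o_p(1)$. Since $\by$ lies in the column space of $\bV$,
\begin{equation}\label{eq:y}
\by=\bv_k+\bV\bm\delta\quad\text{with}\quad\|\bm\delta\|=o_p(1).
\end{equation}

Substituting \eqref{eq:fix} into itself $L$ times gives
\begin{equation}\label{eq:iter}
\widehat\bv_k=\sum_{m=0}^{L}\lambda^{-m}\bW^m\by+\lambda^{-L-1}\bW^{L+1}\widehat\bv_k .
\end{equation}
By homogeneity we may assume $\|\bu\|=1$. Multiply \eqref{eq:iter} by $\lambda\bu^T$. In view of \eqref{eq:y}, Lemma \ref{lem:walk} and $\sigma=\sqrt{n\theta}$, the resulting terms satisfy
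\begin{align*}
\lambda\bu^T\by=\bu^T\bH\widehat\bv_k&=\bu^T\bH\bv_k+o_p(\|\bH\bu\|),\\
\bu^T\bW\by&=\bu^T\bW\bv_k+o_p(\sqrt\theta),\\
\lambda^{1-m}\,\bu^T\bW^m\by&=O_p(\epsilon^{m-1}\sqrt\theta)\qquad(2\le m\le L),\\
\lambda^{-L}|\bu^T\bW^{L+1}\widehat\bv_k|\le\lambda^{-L}\|\bW\|^{L+1}&=O_p(n\epsilon^L\sqrt\theta).
\end{align*}
The last two lines are $o_p(\sqrt\theta)$. Hence
\[
\lambda\,\widehat\bv_k^T\bu=\bv_k^T\bH\bu+\bv_k^T\bW\bu+o_p(\|\bH\bu\|+\sqrt\theta).
\]
The right side is $O_p(\|\bH\bu\|+\sqrt\theta)$ and $d_k/\lambda=1+o_p(1)$, so we may replace $\lambda$ by $d_k$. This is coordinate $k$ of \eqref{eq:key}.
\end{proof}

\subsection{Lemma \ref{lem:clt} and its proof}

\begin{lem}\label{lem:clt}
Let $\bA$ be a deterministic matrix of fixed size with $\|\bA\|\lesssim1$. If the smallest eigenvalue of $\bGam=\cov(\bA\bV^T\bW\bu)$ is $\gtrsim\theta\|\bu\|^2$, then $\bGam^{-1/2}\bA\bV^T\bW\bu\toD N(\mathbf 0,\bI)$.
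\end{lem}

\begin{proof}
The vector has identity covariance and is a sum of independent terms, one for each $w_e$ with $e\in\mathcal E$. Each term has norm $\lesssim\|\bV\|_\infty/\sqrt\theta\lesssim1/\sigma\to0$, and all but the two loop terms are centered. So the mean tends to zero, and the Lindeberg central limit theorem applies to every fixed linear combination of the coordinates.
\end{proof}

\section{Additional technical details}

\subsection{Lemma \ref{lem:tk} and its proof}

It remains to check that Theorem \ref{thm:dc} covers the original choice of $t_k$, which we now recall. Let $J_k=[d_k/(1+c_0/2),\,(1+c_0/2)d_k]$ and $\alpha_n^2=\max_b\sum_a\var(w_{ab})$. Let $L_0$ be the least positive integer such that $(\alpha_n/z)^{L_0}\le\min(n^{-4},z^{-4})$ on all the intervals $J_k$, and put
\[
\bR(z)=-z^{-1}\Big(\bI_K+\sum_{l=2}^{L_0}z^{-l}\,\bV^T(\E\bW^l)\bV\Big).
\]
With the subscript $-k$ standing for all indices other than $k$, \citet{SIMPLE} take $t_k$ to be the root in $J_k$ of
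\[
F_k(z)=1+d_k\big\{\bR_{kk}-\bR_{k,-k}(\bD_{-k}^{-1}+\bR_{-k,-k})^{-1}\bR_{-k,k}\big\}.
\]

\begin{lem}\label{lem:tk}
For large $n$, $F_k$ has a root in $J_k$, and any such root $t_k$ satisfies $t_k/d_k\to1$.
\end{lem}

\begin{proof}
Since $\alpha_n\le\sigma$ and $d_1\le n$, Lemma \ref{lem:pop} shows that $L_0$ is bounded. For each fixed $l$, Lemma \ref{lem:walk} with $m=\max(l,L)$ and Jensen's inequality give $\E\|\bW\|^l=o(d_K^l)$. Thus $z\bR(z)=-\bI_K+o(1)$ uniformly on $J_k$. By Condition \ref{c1}, the diagonal entries of $z\bD_{-k}^{-1}-\bI$ stay away from zero on $J_k$, so the inverse in $F_k$ has norm $O(z)$. Hence $F_k(z)=1-d_k/z+o(1)$ uniformly on $J_k$. As $F_k$ is continuous, both claims follow.
\end{proof}

\end{document}
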